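\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{a4wide}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bN{\mathbb N}
\def\cC{\mathcal C}
\def\x{\mathbf x}
\def\y{\mathbf y}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of the moment asymptotics for sample covariance matrices from large fold tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
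Let $M_{n,k,m}$ be a weighted sample covariance matrix of $m$ independent $k$-fold tensor products of $n$-dimensional vectors. The entries of the base vectors are i.i.d.\ and centered, with unit variance and finite moments of all orders. The weights are nonnegative, and their empirical moments have finite positive limits. Assuming that certain mixed moments of the entries vanish, Yuan found the asymptotics of $\bE[\Tr M_{n,k,m}^p]$ for each fixed $p$ as $n\to\infty$ and $m/n^k\to c\in(0,\infty)$, with $k$ growing at any rate. We give a short self-contained proof, with the same error term, in which one induction and H\"older's inequality replace the enumeration of graphs. A small modification shows that the formula holds without the mixed moment assumption, with an additional relative error $O(1/n)$. We then deduce Yuan's variance bound from the Efron--Stein inequality.
\end{abstract}

\section{Introduction}
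\label{sec:intro}

Let $\bN_+=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Consider a vector $\y=(\xi_1,\ldots,\xi_n)\in\bC^n$ whose entries are i.i.d.\ with $\bE[\xi_1]=0$ and $\bE[|\xi_1|^2]=1$. Take independent copies $\y_a^{(l)}$ of $\y$, for $a\in[m]$ and $l\in[k]$, and deterministic weights $\tau_1,\tau_2,\ldots\ge0$. The subject of this paper is the $n^k\times n^k$ matrix
\begin{align*}
    M_{n,k,m}=\sum_{a=1}^m\tau_aY_aY_a^*,
    \qquad Y_a=\y_a^{(1)}\otimes\cdots\otimes\y_a^{(k)},
\end{align*}
together with its normalized version $\widetilde M_{n,k,m}=n^{-k}M_{n,k,m}$.

The case $k=1$ goes back to Mar\v{c}enko and Pastur \cite{MP67}; see \cite{Bai2010} for the classical moment proof. The tensor model was studied by Ambainis, Harrow and Hastings \cite{AHH2012} in connection with random product states. For fixed $k$, unit weights and Gaussian or spherical base vectors, they showed that the Mar\v{c}enko--Pastur law persists. Lytova \cite{Lytova2018} found the limiting spectral distribution for $k=o(n)$. Collins, Yao and Yuan \cite{CYY2022} computed the limiting moments when $k/n$ converges, and found that the fourth moment of $\xi_1$ enters at this scale. Yuan \cite{Yuan2024} allowed $k$ to grow at any rate when $|\xi_1|=1$, and in \cite{Yuan2026} obtained a single asymptotic formula covering all growth rates for entries of general modulus. Our aim is a simple proof of that formula.

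We work with the following assumptions.

\begin{assumption}\label{A-moments}
The law of $\xi_1$ is the same for all $n$, and $m_q=\bE[|\xi_1|^q]$ is finite for all $q\in\bN_+$.
\end{assumption}

\begin{assumption}\label{A-mixed}
$\bE[\xi_1^q\overline{\xi_1}^{\,r}]=0$ whenever $q,r\in\bN_+$ and $|q-r|=1$.
\end{assumption}

\begin{assumption}\label{A-ratio}
The positive integers $k=k(n)$ and $m=m(n)$ satisfy $m/n^k\to c\in(0,\infty)$ as $n\to\infty$.
\end{assumption}

\begin{assumption}\label{A-weights}
For each $q\in\bN_+$, the average $\mu_q=m^{-1}\sum_{a=1}^m\tau_a^q$ tends to a limit $m_q^{(\tau)}\in(0,\infty)$ as $m\to\infty$.
\end{assumption}

These are the hypotheses of \cite{Yuan2026}, except that we do not require $k\to\infty$. For $d\in\bN_+$, set
\begin{align*}
    H_n(d)=\bE\big[\|\y\|^{2d}\big]
    =\sum_{\pi}n(n-1)\cdots(n-|\pi|+1)\prod_{B\in\pi}m_{2|B|},
\end{align*}
where $\pi$ runs over the set partitions of $[d]$. The second expression is the one used in \cite{Yuan2026}. It results from expanding $(\sum_j|\xi_j|^2)^d$ and grouping the terms according to which indices coincide.

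Let $\cC_{s,p}^{(1)}$ consist of the canonical non-crossing sequences with length $p$ and $s$ values, and let $\deg_a(\alpha)$ count the appearances of $a$ in $\alpha$; see Section \ref{sec:sequences}. Put
\begin{align*}
    \Phi_n(p)&=\sum_{s=1}^pc^s\sum_{\alpha\in\cC_{s,p}^{(1)}}
    \left(\prod_{a=1}^sm_{\deg_a(\alpha)}^{(\tau)}\right)
    \left(\prod_{a=1}^sH_n(\deg_a(\alpha))\right)^k,\\
    \varepsilon_n&=\left|\frac m{n^k}-c\right|+\max_{1\le q\le p}\left|\mu_q-m_q^{(\tau)}\right|.
\end{align*}
Assumptions \ref{A-ratio} and \ref{A-weights} give $\varepsilon_n\to0$. All $O(\cdot)$ estimates below hold for large $n$, with constants depending only on $p$, $c$, the law of $\xi_1$ and the numbers $m_q^{(\tau)}$.

The first theorem is the main result of \cite{Yuan2026}, in the quantitative form of \cite[Theorem 4.1]{Yuan2026}.

\begin{maintheorem}[Yuan]\label{Thm-main}
Suppose that Assumptions \ref{A-moments}--\ref{A-weights} hold. Fix $p\in\bN_+$ and let $C_p=p^pm_{2p}$. Then
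\begin{align*}
    \frac1{n^k}\bE\big[\Tr M_{n,k,m}^p\big]
    =\Phi_n(p)\Big[1+O\big(\varepsilon_n+(C_p/n)^k\big)\Big]
    =\Phi_n(p)(1+o(1)).
\end{align*}
\end{maintheorem}

The method also shows that the asymptotic formula does not depend on Assumption \ref{A-mixed}. To our knowledge, this is new for unrestricted $k$.

\begin{maintheorem}\label{Thm-general}
Suppose that Assumptions \ref{A-moments}, \ref{A-ratio} and \ref{A-weights} hold. For each fixed $p\in\bN_+$,
\begin{align*}
    \frac1{n^k}\bE\big[\Tr M_{n,k,m}^p\big]
    =\Phi_n(p)\Big[1+O\big(\varepsilon_n+n^{-1}\big)\Big].
\end{align*}
\end{maintheorem}

As a consequence we recover the variance bound of \cite[Theorem 2]{Yuan2026}.

\begin{maintheorem}\label{Thm-variance}
Suppose that Assumptions \ref{A-moments}, \ref{A-ratio} and \ref{A-weights} hold. For each fixed $p\in\bN_+$,
\begin{align*}
    \Var\left(\frac1{n^k}\Tr M_{n,k,m}^p\right)
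    =O\big(n^{-k}H_n(2p)^k\big)
    =O\big(m_{4p}^k\,n^{(2p-1)k}\big).
\end{align*}
In particular, this variance is at most $D_p^k\,n^{(2p-1)k}$ for some constant $D_p$ and all large $n$.
\end{maintheorem}

The proof of Theorem \ref{Thm-main} in \cite{Yuan2026} expands the trace of a product of rank-one matrices in coordinates and classifies the resulting bipartite graphs. It relies on five combinatorial lemmas from \cite{CYY2022,Yuan2024}. We keep the rank-one matrices intact and use one dichotomy. If some vector occurs in a single run of the product, it can be integrated out exactly. If none does, then each of the $s$ vectors occurs in at least two runs. The trace then contains at least $2s$ inner products of independent vectors, each of size $n^{-1/2}$ after normalization, and H\"older's inequality shows that it is negligible.

Several ingredients have earlier sources. Integrating out a run is the reduction of strings in \cite[Section III]{AHH2012}, where the base vectors are uniform on the sphere and the irreducible strings are evaluated by sums over permutations. For non-crossing sequences in the present model, the same step is \cite[Proposition 3.3]{Yuan2026}, proved there through the graphs. The general plan of removing indices visited once and bounding the remaining inner products also appears in the work of Gurevich and Hadani \cite{GH2008} on incoherent dictionaries, and in that of Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM2021} on kernel matrices. The expansion \eqref{eq-expansion} and the final summation in Section \ref{sec:proof-main} follow \cite{CYY2022,Yuan2026}. Our contribution to Theorem \ref{Thm-main} is the proof of Proposition \ref{prop-key}, which treats crossing and non-crossing sequences together and needs no graphs.

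Section \ref{sec:sequences} contains the one combinatorial lemma that we need, and Section \ref{sec:exact} treats a single tensor factor. The proof of Theorem \ref{Thm-main} is completed in Section \ref{sec:proof-main} and uses nothing after that point. Theorems \ref{Thm-general} and \ref{Thm-variance} are proved in Sections \ref{sec:proof-general} and \ref{sec:variance}. Section \ref{sec:spectrum} gives the almost sure formula.

\section{Sequence combinatorics}
\label{sec:sequences}

Let $\alpha=(\alpha_1,\ldots,\alpha_q)$ be a sequence of integers, and let $\deg_a(\alpha)=\#\{t:\alpha_t=a\}$. We call $\alpha$ \emph{canonical} if its distinct values, in order of first appearance, are $1,\ldots,s$. We call it \emph{crossing} if $\alpha_{t_1}=\alpha_{t_3}\ne\alpha_{t_2}=\alpha_{t_4}$ for some $t_1<t_2<t_3<t_4$. The canonical sequences of length $p$ with $s$ values form the set $\cC_{s,p}$, and the non-crossing ones among them form $\cC_{s,p}^{(1)}$.

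Place the positions $1,\ldots,q$ around a circle, so that $\alpha_{q+1}=\alpha_1$. A \emph{change} is a position $t$ with $\alpha_t\ne\alpha_{t+1}$. A value of $\alpha$ is \emph{removable} if its positions form a single arc of the circle.

\begin{lemma}\label{lem-dichotomy}
Let $\alpha$ have $s\ge2$ distinct values.
\begin{enumerate}[(1)]
    \item Let $\alpha'$ be obtained by deleting all occurrences of a removable value. Then $\alpha'$ is crossing if and only if $\alpha$ is.
    \item If no value is removable, then $\alpha$ is crossing and has at least $2s$ changes.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The two values in a crossing alternate around the circle, so neither is removable. Hence the deletion does not affect any crossing.

(2) Every value occupies at least two maximal arcs, and each such arc ends in a change. This gives $2s$ changes. Next, every value has two positions $u<v$ with a different value between them. Among all such pairs, for all values, choose one with $v-u$ minimal, and let $b\ne\alpha_u$ occur between $u$ and $v$. The value $b$ has such a pair too, and by minimality this pair does not lie inside $(u,v)$. So $b$ also occurs outside $[u,v]$, which gives a crossing.
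\end{proof}

\section{Exact moment calculation}
\label{sec:exact}

From now on $p$ is fixed and Assumption \ref{A-moments} is in force. Let $\x_1,\x_2,\ldots$ be independent copies of $\y/\sqrt n$, and write
\begin{align*}
    P_a=\x_a\x_a^*,\qquad h_d=\bE\big[\|\x_1\|^{2d}\big]=n^{-d}H_n(d).
\end{align*}
Since $\|\x_1\|^2$ is an average of $n$ copies of $|\xi_1|^2$, Jensen's inequality gives $1\le h_d\le m_{2d}$. For a sequence $\alpha\in\bN_+^q$ with $s$ distinct values, define
\begin{align*}
    S(\alpha)=\bE\big[\Tr(P_{\alpha_1}\cdots P_{\alpha_q})\big],\qquad
    T(\alpha)=n^{s-1}S(\alpha),\qquad
    h(\alpha)=\prod_{a}h_{\deg_a(\alpha)},
\end{align*}
where $a$ runs over the values of $\alpha$.

The trace is multiplicative over the $k$ tensor factors, and these are i.i.d. Therefore
\begin{align*}
    \bE\big[\Tr\widetilde M_{n,k,m}^p\big]=\sum_{\beta\in[m]^p}\tau_{\beta_1}\cdots\tau_{\beta_p}\,S(\beta)^k.
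\end{align*}
Each $\beta$ is, in exactly one way, the image of some $\alpha\in\cC_{s,p}$ under an injection $\varphi:[s]\to[m]$, and then $S(\beta)=S(\alpha)$. Thus
\begin{align}\label{eq-expansion}
    \frac1{n^k}\bE\big[\Tr\widetilde M_{n,k,m}^p\big]
    =\sum_{s=1}^p\sum_{\alpha\in\cC_{s,p}}w_n(\alpha)\,T(\alpha)^k,
    \qquad
    w_n(\alpha)=\frac1{n^{ks}}\sum_{\varphi\text{ injective}}\ \prod_{a=1}^s\tau_{\varphi(a)}^{\deg_a(\alpha)}.
\end{align}
To evaluate $T(\alpha)$, we need one fact for each case of Lemma \ref{lem-dichotomy}.

\begin{lemma}\label{lem-isotropy}
Under Assumption \ref{A-mixed}, $\bE[P_1^d]=(h_d/n)I$ for all $d\in\bN_+$.
\end{lemma}

\begin{proof}
We have $P_1^d=\|\x_1\|^{2(d-1)}P_1$. By symmetry the diagonal entries of $\bE[P_1^d]$ are equal, and their sum is $h_d$. For $i\ne j$, the $(i,j)$ entry is $n^{-d}\,\bE[\xi_i\overline{\xi_j}\,\|\y\|^{2(d-1)}]$. After the power is expanded, each term has a factor $\bE[\xi_i|\xi_i|^{2r}]$ with $r\ge0$. This factor vanishes, by centering if $r=0$ and by Assumption \ref{A-mixed} otherwise.
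\end{proof}

\begin{lemma}\label{lem-holder}
If $\alpha$ has length $q\le p$ and at least $\ell$ changes, then $|S(\alpha)|\le C_p\,n^{-\ell/2}$.
\end{lemma}

\begin{proof}
Let $K=C_p^{1/p}=p\,m_{2p}^{1/p}\ge1$. Then $\|\x_1^*\x_1\|_{L^p}=h_p^{1/p}\le K$. Also $n\,\x_1^*\x_2=Z_1+\cdots+Z_n$, where the $Z_j$ are i.i.d.\ and centered with $\bE[|Z_j|^{2p}]=m_{2p}^2$. In the expansion of $\bE[|\sum_jZ_j|^{2p}]$, a term vanishes if some index occurs exactly once. The other terms involve at most $p$ distinct indices. So there are at most $n^pp^{2p}$ of them, each of modulus at most $m_{2p}^2$. Hence $\|\x_1^*\x_2\|_{L^p}\le\|\x_1^*\x_2\|_{L^{2p}}\le Kn^{-1/2}$. By H\"older's inequality,
\[
    |S(\alpha)|=\left|\bE\left[\prod_{t=1}^q\x_{\alpha_t}^*\x_{\alpha_{t+1}}\right]\right|
    \le\prod_{t=1}^q\big\|\x_{\alpha_t}^*\x_{\alpha_{t+1}}\big\|_{L^p}
    \le K^pn^{-\ell/2}.\qedhere
\]
\end{proof}

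\begin{proposition}\label{prop-key}
Under Assumption \ref{A-mixed}, every sequence $\alpha$ of length at most $p$ satisfies
\begin{align*}
    T(\alpha)=h(\alpha)\quad\text{if $\alpha$ is non-crossing},\qquad
    |T(\alpha)|\le\frac{C_p}n\,h(\alpha)\quad\text{if $\alpha$ is crossing}.
\end{align*}
\end{proposition}

\begin{proof}
We use induction on the number $s$ of values. If $s=1$ and the length is $q$, then $T(\alpha)=\bE[\Tr P_1^q]=h_q=h(\alpha)$. Let $s\ge2$.

Suppose that a value $a$ is removable. Let $d=\deg_a(\alpha)$, and let $\alpha'$ be $\alpha$ with $a$ deleted. By cyclicity of the trace, $S(\alpha)=\bE[\Tr(P_a^dW)]$, where the product $W$ of the remaining matrices is independent of $P_a$ and $\bE[\Tr W]=S(\alpha')$. Lemma \ref{lem-isotropy} gives $S(\alpha)=(h_d/n)S(\alpha')$, so that
\begin{align*}
    \frac{T(\alpha)}{h(\alpha)}=\frac{T(\alpha')}{h(\alpha')}.
\end{align*}
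The claim follows from Lemma \ref{lem-dichotomy}(1) and the induction hypothesis.

If no value is removable, then $\alpha$ is crossing and has at least $2s$ changes, by Lemma \ref{lem-dichotomy}(2). Lemma \ref{lem-holder} gives $|T(\alpha)|\le n^{s-1}C_p\,n^{-s}=C_p/n$, and $h(\alpha)\ge1$.
\end{proof}

\section{Asymptotic moment calculation}
\label{sec:asymptotic}

\subsection{The formula under the mixed moment assumption}
\label{sec:proof-main}

\begin{proof}[Proof of Theorem \ref{Thm-main}]
Let $\alpha\in\cC_{s,p}$ and $d_a=\deg_a(\alpha)$. The sum of $\prod_a\tau_{\varphi(a)}^{d_a}$ over all maps $\varphi:[s]\to[m]$ is $m^s\prod_a\mu_{d_a}$. For $a\ne b$, the maps with $\varphi(a)=\varphi(b)$ contribute $m^{s-1}\mu_{d_a+d_b}\prod_{e\ne a,b}\mu_{d_e}=O(m^{s-1})$. Since $1/m=O(n^{-k})$, we get
\begin{align}\label{eq-weights}
    w_n(\alpha)=w(\alpha)\big[1+O(\varepsilon_n+n^{-k})\big],
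    \qquad w(\alpha):=c^s\prod_{a=1}^sm_{d_a}^{(\tau)}>0.
\end{align}
Define
\begin{align}\label{eq-Phi-tilde}
    \widetilde\Phi:=n^{-pk}\Phi_n(p)=\sum_{s=1}^p\sum_{\alpha\in\cC_{s,p}^{(1)}}w(\alpha)h(\alpha)^k
    \ \ge\ c\,m_p^{(\tau)}h_p^k,
\end{align}
where the lower bound is the term with $s=1$.

All terms in \eqref{eq-Phi-tilde} are positive. So, by Proposition \ref{prop-key} and \eqref{eq-weights}, the non-crossing sequences contribute $\widetilde\Phi\,[1+O(\varepsilon_n+n^{-k})]$ to \eqref{eq-expansion}. For the crossing ones, Jensen's inequality $h_d\le h_p^{d/p}$, valid for $d\le p$, gives $h(\alpha)\le h_p$. Their number depends only on $p$, so they contribute
\begin{align*}
    O\big((C_p/n)^kh_p^k\big)=O\big((C_p/n)^k\,\widetilde\Phi\big).
\end{align*}
Add the two contributions and multiply by $n^{pk}$.
\end{proof}

\subsection{Removing the mixed moment assumption}
\label{sec:proof-general}

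Without Assumption \ref{A-mixed}, the matrix $\bE[P_1^d]$ acquires a small rank-one correction. We treat it as one more value in the sequence.

\begin{proposition}\label{prop-general}
Under Assumption \ref{A-moments} alone, every sequence $\alpha$ of positive integers of length at most $p$ satisfies $T(\alpha)=h(\alpha)+O(n^{-2})$ if it is non-crossing, and $T(\alpha)=O(n^{-1})$ if it is crossing.
\end{proposition}

\begin{proof}
Let $d\le p$. By symmetry, all off-diagonal entries of $\bE[P_1^d]$ are equal to
\begin{align*}
    b_d=n^{-d}\sum_{j_1,\ldots,j_{d-1}=1}^n\bE\big[\xi_1\overline{\xi_2}\,|\xi_{j_1}|^2\cdots|\xi_{j_{d-1}}|^2\big].
\end{align*}
By centering, a term vanishes unless both $1$ and $2$ occur among the indices. This leaves $O(n^{d-3})$ bounded terms, so $b_d=O(n^{-3})$. With the deterministic unit vector $\x_0=n^{-1/2}(1,\ldots,1)$ and $P_0=\x_0\x_0^*$, we have
\begin{align*}
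    \bE[P_1^d]=(h_d/n-b_d)I+nb_dP_0.
\end{align*}
We now allow the value $0$ in $S(\alpha)$. Lemma \ref{lem-holder} remains valid, because $\x_0^*\x_0=1$ and its proof applies to $\x_0^*\x_1$ with $Z_j$ distributed as $\xi_1$. If $\alpha$ is not constant and $a\ne0$ is a removable value occurring $d$ times, then integrating out $\x_a$ gives
\begin{align}\label{eq-removal}
    S(\alpha)=(h_d/n-b_d)S(\alpha')+nb_dS(\alpha'').
\end{align}
Here $\alpha'$ is $\alpha$ with $a$ deleted, and $\alpha''$ is $\alpha$ with the arc of $a$ replaced by a single $0$.

We claim that
\begin{align}\label{eq-with-zero}
    S(\alpha)=O(n^{-s})\quad\text{if $\alpha$ contains $0$ and has $s$ distinct nonzero values}.
\end{align}
For $s=0$ we have $S(\alpha)=1$. Let $s\ge1$. If a nonzero value is removable, the claim follows from \eqref{eq-removal} by induction on $s$, since both coefficients are $O(n^{-1})$. Otherwise each nonzero value gives at least two changes, and Lemma \ref{lem-holder} applies. This proves \eqref{eq-with-zero}.

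Now let $\alpha$ have $s\ge2$ values, all nonzero, with $a$ removable. Multiplying \eqref{eq-removal} by $n^{s-1}$ and applying \eqref{eq-with-zero} to $\alpha''$, which has $s-1$ nonzero values, we obtain
\begin{align*}
    T(\alpha)=\big(h_d+O(n^{-2})\big)T(\alpha')+O(n^{-2}).
\end{align*}
We use this relation for the removal step of the induction in Proposition \ref{prop-key}. The other two cases of that induction, $s=1$ and no removable value, did not use Assumption \ref{A-mixed}. Since $1\le h_d\le m_{2d}$, the result follows.
\end{proof}

It remains to check that the error $O(n^{-2})$ stays small after taking the $k$th power.

\begin{proof}[Proof of Theorem \ref{Thm-general}]
If $m_4=1$, then $|\xi_1|=1$ almost surely. Assumption \ref{A-mixed} then reduces to $\bE[\xi_1]=0$, and Theorem \ref{Thm-main} applies. Suppose that $m_4>1$.

Put $h_0=1$. By the Cauchy--Schwarz inequality, the ratios $r_j=h_j/h_{j-1}$ are nondecreasing in $j$. The first two are $r_1=1$ and $r_2=1+(m_4-1)/n$. Let $\alpha\in\cC_{s,p}^{(1)}$ with $s\ge2$, and let $d_a=\deg_a(\alpha)$. Keeping only the factor with $(a,j)=(2,1)$ gives
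\begin{align*}
    \frac{h(\alpha)}{h_p}=\prod_{a=1}^s\prod_{j=1}^{d_a}\frac{r_j}{r_{d_1+\cdots+d_{a-1}+j}}
    \le\frac{r_1}{r_{d_1+1}}\le\frac1{1+(m_4-1)/n}.
\end{align*}
Set $u=T(\alpha)/h_p$, $v=h(\alpha)/h_p$ and $\theta=1-(m_4-1)/(2n)$. Proposition \ref{prop-general} gives $u-v=O(n^{-2})$, so $|u|,|v|\le\theta$ for large $n$. Since $k\theta^{k-1}\le1+\theta+\cdots+\theta^{k-1}$,
\begin{align*}
    |u^k-v^k|\le k\theta^{k-1}|u-v|\le\frac{|u-v|}{1-\theta}=O(n^{-1})
\end{align*}
uniformly in $k$. Thus $T(\alpha)^k=h(\alpha)^k+O(h_p^k/n)$ for non-crossing $\alpha$ with $s\ge2$. For $s=1$ we have $T(\alpha)=h(\alpha)$ exactly. For crossing $\alpha$, Proposition \ref{prop-general} gives $T(\alpha)^k=O(n^{-1})$. Substitute these estimates in \eqref{eq-expansion}, and use \eqref{eq-weights} and \eqref{eq-Phi-tilde}, neither of which needs Assumption \ref{A-mixed}.
\end{proof}

\section{Variance calculation}
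\label{sec:variance}

We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM2013}. Let $Z$ be a real square-integrable function of independent random vectors $v_1,\ldots,v_m$. For each $a$, let $Z_a$ be a real square-integrable function of $(v_b)_{b\ne a}$. Then $\Var(Z)\le\sum_a\bE[(Z-Z_a)^2]$. Applying it with one column removed is a standard device in random matrix theory.

\begin{proof}[Proof of Theorem \ref{Thm-variance}]
Let $v_a=\sqrt{\tau_a}\,Y_a$ and $V=(v_1,\ldots,v_m)$, so that $M:=M_{n,k,m}=VV^*$. Take $Z=\Tr M^p$ and $Z_a=\Tr(M-v_av_a^*)^p$. For $0\le t\le1$, the matrix $M_t=M-(1-t)v_av_a^*$ is positive semi-definite. Hence $f(t)=\Tr M_t^p$ satisfies
\begin{align*}
    f'(t)=p\,v_a^*M_t^{p-1}v_a\ge0,\qquad
    f''(t)=p\sum_{j=0}^{p-2}\big(v_a^*M_t^jv_a\big)\big(v_a^*M_t^{p-2-j}v_a\big)\ge0.
\end{align*}
It follows that $0\le Z-Z_a\le f'(1)=p\,((V^*V)^p)_{aa}$. The squares of the diagonal entries of $(V^*V)^p$ sum to at most $\Tr(V^*V)^{2p}=\Tr M^{2p}$, and so
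\begin{align*}
    \Var\big(\Tr M^p\big)\le p^2\,\bE\big[\Tr M^{2p}\big].
\end{align*}
Theorem \ref{Thm-general} with $2p$ in place of $p$, together with the bound $h(\alpha)\le h_{2p}$ for sequences of length $2p$, gives $\bE[\Tr M^{2p}]=O(n^kH_n(2p)^k)$. Divide by $n^{2k}$ and use $H_n(2p)\le m_{4p}n^{2p}$.
\end{proof}

\section{Application to the spectrum}
\label{sec:spectrum}

The spectral applications in \cite[Section 6]{Yuan2026} are derived from the almost sure formula of \cite[Corollary 6.1]{Yuan2026}. We obtain that formula without Assumption \ref{A-mixed}.

\begin{corollary}
Suppose that Assumptions \ref{A-moments}, \ref{A-ratio} and \ref{A-weights} hold, that $k\ge2$ for all large $n$, and that the matrices are defined on one probability space. Then, almost surely, for all $p\in\bN_+$,
\begin{align*}
    \frac1{n^k}\Tr\widetilde M_{n,k,m}^p=n^{-pk}\Phi_n(p)(1+o(1)).
\end{align*}
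\end{corollary}

\begin{proof}
Fix $p$. By Theorem \ref{Thm-variance}, the left side has variance $O((m_{4p}/n)^k)=O(n^{-2})$. Chebyshev's inequality and the Borel--Cantelli lemma show that its deviation from its mean tends to zero almost surely. The mean is given by Theorem \ref{Thm-general}, and $n^{-pk}\Phi_n(p)\ge c\,m_p^{(\tau)}>0$ by \eqref{eq-Phi-tilde}. This proves the formula for each $p$, and there are countably many $p$.
\end{proof}

\end{document}
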